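\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\allowdisplaybreaks

\title{A Short Stability Proof for Adaptively Controlled Parallel DC-DC Converters with ZIP Load and Nonvanishing Gain Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem for Bahrami's barrier-function-based adaptive controller of parallel DC-DC converters with an unknown constant impedance, current and power (ZIP) load. The controller divides by estimates of the input gains, and the original proof tacitly takes the resulting inputs to be bounded. We show that they can blow up in finite time, so the theorem needs a proviso. Whenever the gain estimates stay bounded away from zero, we obtain all of its conclusions for arbitrary positive design gains: bounded signals, the voltage constraint, voltage regulation and current sharing. Every conclusion except boundedness of the converter inputs is proved, more generally, for each solution that exists for all time. Convergence follows from one observation: the tracking energy is the difference of two slowly varying quantities. No bound on the inputs or on the error derivatives is used, and neither Barbalat's lemma nor an invariance principle is invoked.
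\end{abstract}

\section{Introduction}
DC-DC converters that share a bus must hold its voltage at a setpoint while dividing the load current in prescribed proportions. A constant-power component in the load makes this task nonlinear. In \cite{Sadabadi}, a distributed controller has been given for parallel converters with a ZIP load. Voltage bounds during transients have been enforced with control barrier functions in \cite{Kosaraju}. In \cite{Bahrami}, Bahrami combines a barrier transformation with adaptive backstepping \cite{KKK}. Theorem~1 of that paper asserts bounded signals, a voltage constraint, voltage regulation and current sharing when all electrical parameters are unknown.

The only proof of this theorem that we know is the original one. It expands the error dynamics and cancels six families of parameter errors in the derivative of a Lyapunov function $W$. It then bounds the error derivatives and $\ddot W$ in order to apply Barbalat's lemma. Two points are left open. First, the error derivatives contain the converter inputs, which are quotients by gain estimates $\hat\mu_i$ that may approach zero. Second, identifying the limiting currents requires the derivative of the voltage error to tend to zero, which takes a further argument.

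We keep the controller and the Lyapunov function of \cite{Bahrami} and follow a shorter route. The contributions are these:
\begin{itemize}
\item The identity for $\dot W$ is obtained by adding three lines, without expanding the dynamics of the current errors.
\item Voltage regulation and current sharing are both read off from averages over unit time intervals. This removes all bounds on inputs and error derivatives from the argument, so it applies to every solution defined for all $t\ge0$.
\item All conclusions of \cite[Theorem~1]{Bahrami} follow when the $\hat\mu_i$ stay bounded away from zero. An example shows that the statement is false with no proviso at all, even for exact initial estimates.
\end{itemize}

The ingredients are classical. Reading adaptation laws as a gradient is the speed-gradient viewpoint of \cite{Fradkov}. Slow variation of estimates with square-integrable derivatives is a standard tool of adaptive control \cite{Ioannou}. Recovering a slowly varying function from its averages is an elementary Tauberian argument, and the same comparison gives the direct proof of Barbalat's lemma in \cite{Farkas}. What we add is to transfer slow variation from the estimates to the tracking energy through $W$, using $\hat\mu_i^2$ to remove the singular division. In related work, the hypotheses of Barbalat's lemma have been relaxed in \cite{Karafyllis}, and a discrete-time stochastic regulator has been analyzed in \cite{Liu} with gain estimates that are only required to be nonzero.

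Section II recalls the model and the objectives. Section III recalls the controller and proves the theorem. Section IV contains the example, which the proof does not use, and Section V concludes.

\emph{Notation:} $|\cdot|$ is the Euclidean norm, and $\mathcal L_2$ is the space of square-integrable signals on $[0,\infty)$. An estimate of a parameter $a$ is written $\hat a$, and $\tilde a=a-\hat a$.

\section{Problem Formulation}
The model and the objectives are those of \cite{Bahrami}.

\subsection{DC microgrid dynamics}
The bus voltage $V_o$ and the currents $I_{t_i}$ of $n\ge2$ converters with inputs $u_i$ satisfy
\begin{align}
\mathcal C_t\dot V_o&=I_t-\Psi(V_o)\Theta,\label{bus}\\
L_{t_i}\dot I_{t_i}&=-V_o-R_{t_i}I_{t_i}+E_iu_i,\quad i=1,\dots,n,\label{cur}
\end{align}
where $I_t=\sum_{i=1}^nI_{t_i}$ and
\[
\Psi(V_o)=\begin{bmatrix}V_o&V_o^{-1}&1\end{bmatrix},\qquad
\Theta=\begin{bmatrix}G_l&P_l&I_l\end{bmatrix}^T.
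\]
Here $G_l$, $P_l$ and $I_l$ are the conductance, power and current of the load, and $\mathcal C_t$ is the total capacitance. Converter $i$ has inductance $L_{t_i}$, resistance $R_{t_i}$ and source voltage $E_i$.

Put $\Theta_c=\Theta/\mathcal C_t$, $\lambda_i=R_{t_i}/L_{t_i}$, $\mu_i=E_i/L_{t_i}$, and
\begin{align*}
\varphi_0&=\begin{bmatrix}-\Psi(V_o)&I_t\end{bmatrix},&
\theta_0&=\begin{bmatrix}\Theta_c^T&\mathcal C_t^{-1}\end{bmatrix}^T,\\
\varphi_i&=\begin{bmatrix}-V_o&-I_{t_i}&u_i\end{bmatrix},&
\theta_i&=\begin{bmatrix}L_{t_i}^{-1}&\lambda_i&\mu_i\end{bmatrix}^T.
\end{align*}
Then $\dot V_o=\varphi_0\theta_0$ and $\dot I_{t_i}=\varphi_i\theta_i$. We abbreviate this to
\begin{equation}
\dot x=Y\theta,\qquad x=\begin{bmatrix}V_o&I_{t_1}&\cdots&I_{t_n}\end{bmatrix}^T,\label{plant}
\end{equation}
where $\theta$ stacks $\theta_0,\dots,\theta_n$ and $Y$ is block diagonal with blocks $\varphi_0,\dots,\varphi_n$.

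\subsection{Control objective}
\begin{ass}\label{ass}
The parameters in (\ref{bus}) and (\ref{cur}) are unknown constants, with $\mathcal C_t$, $L_{t_i}$ and $E_i$ positive.
\end{ass}

Fix $0<v_{min}<V_o^*<v_{max}$ and shares $r_i\in(0,1)$ with sum one. Let $I_L^*=\Psi(V_o^*)\Theta$ be the load current at the setpoint. There are two objectives.

\emph{Voltage regulation:} $V_o\to V_o^*$, with $v_{min}<V_o<v_{max}$ at all times.

\emph{Current sharing:} $I_{t_i}\to r_iI_L^*$ for $i=1,\dots,n$.

\section{Control Design}
This section restates the controller of \cite{Bahrami}, changing only the notation, and then proves the theorem.

\subsection{Barrier-function-based transformation}
Let $\mathcal F^{-1}:(v_{min},v_{max})\to\mathbb R$ be a $C^2$ bijection with positive derivative; compare \cite[eq.~(5) and Remark~2]{Bahrami}. Set
\[
\mathcal V=\mathcal F^{-1}(V_o),\quad
Z_1=\mathcal V-\mathcal F^{-1}(V_o^*),\quad
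g=\frac{d\mathcal F^{-1}(V_o)}{dV_o}.
\]
A bound on $|Z_1|$ confines $V_o$ to a compact subinterval of $(v_{min},v_{max})$, and $Z_1\to0$ implies $V_o\to V_o^*$.

\subsection{First step of backstepping design}
The virtual input and the load estimate are given by
\begin{align}
\xi&=-\kappa_1g^{-1}Z_1+\Psi(V_o)\hat\Theta,\label{xi}\\
\dot{\hat\Theta}&=-\gamma_1gZ_1\Psi(V_o)^T.\label{ad1}
\end{align}
With $\hat I_L^*=\Psi(V_o^*)\hat\Theta$, the current errors are
\begin{equation}
Z_2=I_t-\xi,\qquad Z_{2i}=I_{t_i}-r_i\hat I_L^*\quad(1\le i<n).\label{err}
\end{equation}
We collect these $n$ errors in a vector $z=z(x,\hat\Theta)$. We also write $\Phi=\partial\xi/\partial V_o$. This is the function in \cite[eq.~(25)]{Bahrami}, whose explicit form will not be needed.

\subsection{Second step of backstepping design}
The control laws \cite[eqs.~(30), (31)]{Bahrami}, with terms moved to the left, read
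\begin{align}
\sum_{i=1}^n\varphi_i\hat\theta_i-\Phi\varphi_0\hat\theta_0-\Psi(V_o)\dot{\hat\Theta}
&=-\kappa_2Z_2-gZ_1,\label{c1}\\
\varphi_i\hat\theta_i-r_i\Psi(V_o^*)\dot{\hat\Theta}&=-\kappa_{2i}Z_{2i},\label{c2}
\end{align}
where $1\le i<n$ in (\ref{c2}). They determine the products $w_i=\hat\mu_iu_i$, first for $i<n$ by (\ref{c2}) and then for $i=n$ by (\ref{c1}). Each $w_i$ is a continuous function of the state $(x,\hat\Theta,\hat\theta)$ for $v_{min}<V_o<v_{max}$, and it does not depend on $\hat\mu_1,\dots,\hat\mu_n$. The converter inputs are $u_i=w_i/\hat\mu_i$, and the aggregate input of \cite{Bahrami} is $u=\sum_iw_i$.

Let $s=[s_0\ \cdots\ s_n]^T$ be the gradient of $\frac12|z|^2$ with respect to $x$. By (\ref{err}),
\[
s_0=-\Phi Z_2,\quad s_i=Z_2+Z_{2i}\ \ (1\le i<n),\quad s_n=Z_2.
\]
The five remaining adaptation laws \cite[eqs.~(33)--(37)]{Bahrami} are the components of
\begin{equation}
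\dot{\hat\theta}=\Gamma Y^Ts,\label{ad2}
\end{equation}
where $\Gamma$ is diagonal, with entries $\gamma_2,\gamma_2,\gamma_2,\gamma_3$ for $\theta_0$ and $\gamma_{4_i},\gamma_{5_i},\gamma_{6_i}$ for $\theta_i$. The input $u_i$ enters (\ref{ad2}) only through $\dot{\hat\mu}_i=\gamma_{6_i}u_is_i$, and it disappears upon multiplication by $2\hat\mu_i$:
\begin{equation}
\frac{d}{dt}\hat\mu_i^2=2\gamma_{6_i}w_is_i.\label{sq}
\end{equation}

The closed loop has a continuous right-hand side on the open set
\[
\Omega=\{v_{min}<V_o<v_{max},\ \hat\mu_i\neq0\text{ for all }i\},
\]
and solutions are understood in $\Omega$. By the basic existence theory for such equations, every initial state in $\Omega$ has a maximal solution on some interval $[0,T)$, and $T=\infty$ if that solution stays in a compact subset of $\Omega$ \cite[Ch.~II]{Hartman}.

\begin{thm}\label{main}
Let Assumption~\ref{ass} hold, and let all the gains $\kappa$ and $\gamma$ be arbitrary positive numbers. Take any maximal solution of (\ref{plant})--(\ref{ad2}) starting in $\Omega$, defined on $[0,T)$.
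\begin{enumerate}[label=(\roman*)]
\item The voltage $V_o$ stays in a compact subinterval of $(v_{min},v_{max})$. The currents, the errors, all estimates, and $\mathcal V$, $\xi$, $u$, $w_i$ are bounded on $[0,T)$. If
\begin{equation}
\inf_{0\le t<T}|\hat\mu_i(t)|>0,\qquad i=1,\dots,n,\label{ns}
\end{equation}
then $T=\infty$ and the inputs $u_i$ are bounded too.
\item If $T=\infty$, whether or not (\ref{ns}) holds, then $V_o\to V_o^*$ and $I_{t_i}\to r_iI_L^*$ for $i=1,\dots,n$.
\end{enumerate}
\end{thm}

\textit{\textbf{Proof:}}
Split the Lyapunov function of \cite{Bahrami} as $W=W_e+W_p$, with tracking and parameter energies
\[
W_e=\tfrac12\mathcal C_tZ_1^2+\tfrac12|z|^2,\quad
W_p=\tfrac12\gamma_1^{-1}|\tilde\Theta|^2+\tfrac12\tilde\theta^T\Gamma^{-1}\tilde\theta .
\]
Writing $D=\kappa_2Z_2^2+\sum_{i=1}^{n-1}\kappa_{2i}Z_{2i}^2$, we have
\begin{align*}
\mathcal C_tZ_1\dot Z_1&=-\kappa_1Z_1^2+gZ_1Z_2-gZ_1\Psi(V_o)\tilde\Theta,\\
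z^T\dot z&=-D-gZ_1Z_2+s^TY\tilde\theta,\\
\dot W_p&=gZ_1\Psi(V_o)\tilde\Theta-s^TY\tilde\theta .
\end{align*}
The first line is (\ref{bus}) multiplied by $gZ_1$, with $I_t=Z_2+\xi$. For the second, the left sides of (\ref{c1}) and (\ref{c2}) are the chain-rule expression for $\dot z$ with $Y\hat\theta$ in place of $\dot x$. The remainder $\dot x-Y\hat\theta=Y\tilde\theta$ contributes $z^T(\partial z/\partial x)Y\tilde\theta=s^TY\tilde\theta$. The third line follows from (\ref{ad1}) and (\ref{ad2}). Their sum is
\begin{equation}
\dot W=-\kappa_1Z_1^2-D.\label{dW}
\end{equation}

(i) Since $W\le W(0)$, the errors and the estimates are bounded. Hence $V_o$ stays in a compact subinterval of $(v_{min},v_{max})$, and $g$, $\xi$ and $\Phi$ are bounded. By (\ref{err}), so are $I_t$ and $I_{t_1},\dots,I_{t_{n-1}}$, and therefore $I_{t_n}$. The $w_i$ and $u$ are then bounded by continuity. Under (\ref{ns}), the solution stays in a compact subset of $\Omega$, so $T=\infty$ and $u_i=w_i/\hat\mu_i$ is bounded.

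(ii) Call a bounded continuous signal $y$ \emph{slow} if $\max_{0\le h\le1}|y(t+h)-y(t)|\to0$ as $t\to\infty$. Averaging over $h$ shows that a slow signal satisfies
\begin{equation}
y(t)=\int_t^{t+1}y(\tau)\,d\tau+o(1).\label{avg}
\end{equation}
Convergent signals are slow. So are bounded signals with derivative in $\mathcal L_2$, by the Cauchy--Schwarz inequality. So is a continuous function of finitely many slow signals, by uniform continuity on compact sets.

By (\ref{dW}), $W$ converges and $Z_1,z\in\mathcal L_2$, whence $s\in\mathcal L_2$. In view of (i), equations (\ref{ad1}), (\ref{ad2}) and (\ref{sq}) show that each $\hat\mu_i^2$, and each estimate other than the $\hat\mu_i$, has its derivative in $\mathcal L_2$. As $\hat\mu_i=\pm(\hat\mu_i^2)^{1/2}$ with a fixed sign, all estimates are slow. Thus $W_p$ is slow, and so is $W_e=W-W_p$. But $W_e$ is integrable, so (\ref{avg}) gives $W_e\to0$.

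It follows that $V_o\to V_o^*$ and, by (\ref{xi}) and (\ref{err}),
\begin{equation}
I_t=\hat I_L^*+o(1),\qquad I_{t_i}=r_i\hat I_L^*+o(1),\label{share}
\end{equation}
first for $i<n$ and then, by subtraction, for $i=n$. Finally, integrate (\ref{bus}) over $[t,t+1]$ and apply (\ref{avg}) to the slow signal $\hat I_L^*$:
\[
\mathcal C_t\big(V_o(t+1)-V_o(t)\big)=\hat I_L^*(t)-I_L^*+o(1).
\]
The left side tends to zero. Hence $\hat I_L^*\to I_L^*$, and (\ref{share}) yields $I_{t_i}\to r_iI_L^*$.\hfill$\blacksquare$

\begin{rmk}
Under (\ref{ns}), Theorem~\ref{main} contains every assertion of \cite[Theorem~1]{Bahrami}. The proof given there takes for granted that $T=\infty$ and that the terms $\tilde\mu_iu_i$ in its eqs.~(38) and (39) are bounded. Part (ii) needs only the first of these, without which the limits have no meaning. We do not decide whether the $u_i$ must be bounded when $T=\infty$ but (\ref{ns}) fails.
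\end{rmk}

\begin{rmk}
Since $\tilde\mu_i^2\le2\gamma_{6_i}W(0)$, condition (\ref{ns}) holds whenever $W(0)<\min_i\mu_i^2/(2\gamma_{6_i})$.
\end{rmk}

\begin{rmk}\label{fix}
A small change in the controller makes (\ref{ns}) automatic. It is an instance of the Bregman-divergence adaptation of \cite{Lee}; see also \cite{Boffi}. Take $\hat\mu_i(0)>0$, use the law $\dot{\hat\mu}_i=\gamma_{6_i}w_is_i$, and replace $\tilde\mu_i^2/(2\gamma_{6_i})$ in $W_p$ by
\[
\gamma_{6_i}^{-1}\big(\hat\mu_i-\mu_i-\mu_i\ln(\hat\mu_i/\mu_i)\big)\ge0 .
\]
The derivative of this term is again $-\tilde\mu_iu_is_i$, so (\ref{dW}) is unchanged. Its sublevel sets are compact in $(0,\infty)$, so (\ref{ns}) holds. The proof above, now with $\dot{\hat\mu}_i\in\mathcal L_2$ directly, gives all the conclusions for the modified controller with no further condition.
\end{rmk}

\section{A Blow-Up Example}
Division by an estimated gain is a well-known hazard in adaptive control \cite{Ioannou}. This section shows that it does affect the unmodified controller, so \cite[Theorem~1]{Bahrami} cannot hold without a proviso.

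\begin{prop}
Let Assumption~\ref{ass} hold, with $R_{t_1}\ge0$ and $I_L^*\ge0$. Fix $\eta>0$ and positive values of all gains except $\gamma_{6_1}$. Start with every estimate equal to its true value and
\[
V_o=V_o^*,\quad I_{t_i}=r_iI_L^*\ \ (i<n),\quad I_{t_n}=r_nI_L^*-\eta .
\]
If $\gamma_{6_1}$ is large enough, every maximal solution has $T<\infty$ and $u_1(t)\to\infty$ as $t\to T$.
\end{prop}

\textit{\textbf{Proof:}}
Write $\gamma=\gamma_{6_1}$, and let $X$ be the state with $\hat\mu_1$ omitted. Initially $Z_1=Z_{21}=0$ and $Z_2=-\eta$, so
\[
s_1=-\eta<0,\qquad w_1=(V_o^*+R_{t_1}r_1I_L^*)/L_{t_1}>0 .
\]
Choose $c>0$ and a closed ball $B$ of radius $\rho>0$ about $X(0)$ on which $w_1\ge c$, $s_1\le-c$, $v_{min}<V_o<v_{max}$, and $\hat\mu_i\ge c$ for $i\ge2$. On $B$, the only unbounded term of $\dot X$ is $\mu_1w_1/\hat\mu_1$, which occurs in $\dot I_{t_1}$. Hence, for $X\in B$ and $0<\hat\mu_1\le\mu_1$,
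\[
|\dot X|\le M/\hat\mu_1,\qquad \dot{\hat\mu}_1\le-\gamma c^2/\hat\mu_1,
\]
where the constants $\rho$, $c$ and $M$ do not depend on $\gamma$.

As long as $X\in B$, the estimate $\hat\mu_1$ decreases from $\mu_1$ and $|\dot X|\le-M\dot{\hat\mu}_1/(\gamma c^2)$. Integration gives
\[
|X(t)-X(0)|\le M\mu_1/(\gamma c^2).
\]
For $\gamma>M\mu_1/(\rho c^2)$, $X$ therefore never reaches the boundary of $B$. Then $0<\hat\mu_1^2\le\mu_1^2-2\gamma c^2t$ on $[0,T)$, so $T<\infty$. By Theorem~\ref{main}(i), condition (\ref{ns}) fails, and it can fail only for $i=1$. Thus $\hat\mu_1$ decreases to zero and $u_1\ge c/\hat\mu_1\to\infty$.\hfill$\blacksquare$

\section{Conclusion}
The stability theorem for the controller of \cite{Bahrami} has been derived from one energy identity and averaging over unit intervals. The state bounds and the voltage constraint hold for as long as a solution exists. Voltage regulation and current sharing hold for every solution that exists for all time. Global existence and bounded inputs follow when the gain estimates stay bounded away from zero, and both can fail otherwise.

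\end{document}
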